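# Finite-Energy Adaptive Estimation and Regulation of Discrete-Time LTI Systems with Noisy Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact measurements, initial excitation (IE) lets an adaptive observer learn a plant with finite input energy, after which the plant can come to rest. This paper determines when the same is possible under white Gaussian measurement noise. We consider minimal discrete-time linear time-invariant (LTI) plants with a known order bound and no process noise. Finite input energy, regulation to zero and parameter convergence are compatible exactly when every eigenvalue lies on the unit circle. In that case, a state of order $t^{-a}$ and a parameter error of order $t^{-b}$ are jointly attainable if $a+sb<1/2$ and unattainable if $a+sb>1/2$, where $s$ is the size of the largest Jordan block. The impossibility statements hold for every causal design, for almost every output matrix and initial state. The positive statements come from a randomized output-feedback design that needs no prior model and respects any prescribed energy budget. It also regulates every such plant with spectrum in the closed unit disc and identifies its unit-circle part. All rates are asymptotic.

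## I. Introduction

Learning a plant requires moving it, whereas regulating it requires the motion to stop. Classical adaptive designs rely on persistence of excitation (PE), and so spend infinite input energy.

The IE approach [1] removes this conflict when the data are exact. Dey, Bandyopadhyay and Bhasin [2] used it to build a discrete-time adaptive observer whose estimates converge although the excitation ends. They stress two advantages over PE: the effort is finite, and the state can settle at the equilibrium. They assume that a stabilizing input is supplied, and they leave measurement noise and output-feedback control open. We ask for which plants both advantages survive noise, and at what rates.

Earlier work addresses parts of this question.

- Diminishing excitation gives consistent estimates under noise [3], and its amplitude can be tied to the estimator covariance [4]. The probing signal tends to zero, but its energy is infinite.
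- A *known* stabilizable plant with spectrum in the closed unit disc can be globally stabilized by bounded feedback [5]. A corresponding spectral condition governs null controllability with vanishing energy [6].
- For *unknown* plants with bounded inputs, [7] proves stability bounds under process noise. It assumes exact state measurements, $\|A\|\le1$ and persistent probing.
- The closest precedent we know is adaptive stochastic approximation [8]. In control terms, it regulates and identifies a scalar integrator of unknown gain from noisy outputs.

General plants are harder. A probe large enough to reveal a simple mode through the noise can drive a repeated mode far from the origin. Neither the frequencies nor their multiplicities are known in advance.

*Contributions:* The results concern minimal plants with a known order bound and no process noise.

1. Theorem 1 gives a design of arbitrarily small total energy for all such plants with spectrum in the closed unit disc. With one tuning, the state decays as $t^{-1/2+o(1)}$ and the unit-circle part is identified. The noise need only satisfy a Fourier bound that white Gaussian noise meets almost surely.
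2. Under white Gaussian noise, Theorem 2 and Corollary 1 show that finite energy, regulation and full identification are compatible exactly for unit-circle spectra. Necessity holds for almost every output matrix and initial state.
3. In that setting, the boundary between attainable and unattainable rates is $a+sb=1/2$. The design reaches these exponents without knowing $s$.

We borrow three tools: reproducing filters for denoising [9], [10], averaging over periodic experiments [11], and the principle that superefficiency is confined to null sets [12].

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\|U\|_Q^2=U^\intercal QU$, $e_i$ is a coordinate vector, and $\mathrm i=\sqrt{-1}$. The forward shift is $(zf)(t)=f(t+1)$. For a Laurent polynomial $h=\sum h_jz^j$, the norms $\|h\|_1,\|h\|_2,\|h\|_\infty$ refer to its coefficients. For a vector sequence $f$,

$$
\langle f\rangle_L\triangleq\Big(\frac1L\sum_{t=0}^{L-1}\|f(t)\|^2\Big)^{1/2},\qquad
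[f]_L\triangleq\frac1L\sup_\omega\Big\|\sum_{t=0}^{L-1}f(t)e^{-\mathrm i\omega t}\Big\|\le\langle f\rangle_L .
$$

The constant $c$ may change from one occurrence to the next.

## II. Preliminaries

**Definition 1.** A polynomial is *undamped* if it is real and monic and all its roots have modulus one. The class $\mathcal F_\nu$ consists of the real vector sequences $f$ on $\mathbb Z$ such that $\chi(z)f=0$ for some undamped $\chi$ of degree $\nu$.

These classes increase with $\nu$ and are invariant under shifts and time reversal. Also, $\mathcal F_\nu+\mathcal F_{\nu'}\subset\mathcal F_{\nu+\nu'}$. The next lemma is a form of the reproducing-filter estimates in [9], [10], from which the device of squaring the filter is taken.

**Lemma 1.** The following hold with $c$ depending only on $\nu$.

(a) If $\chi$ is undamped of degree $\nu$ and $L\ge\nu$, there is a real polynomial $h$ of degree less than $L$ such that $\chi$ divides $z^L-h$ and $\|h\|_\infty\le c/L$.

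(b) If $f\in\mathcal F_\nu$ and $L\ge3\nu$, then $\|f(t)\|\le e^{c(1+|t|/L)}[f]_L$ for all $t\in\mathbb Z$.

*Proof.* (a) Let $\ell=\lfloor L/\nu\rfloor$ and define $h$ by

$$
z^L-h=z^{L-\nu\ell}\prod_{\lambda}\Big(z^\ell-\frac1\ell\sum_{j=0}^{\ell-1}\lambda^{\ell-j}z^j\Big),
$$

where $\lambda$ runs over the roots of $\chi$ with multiplicity. The product is real, and each factor vanishes at its own $\lambda$. Expanding gives $h$ as a sum of $2^\nu-1$ products. Each has one factor of $\infty$-norm $1/\ell$, and its other factors have $1$-norm one. Hence $\|h\|_\infty\le2^\nu/\ell$.

(b) Let $L'=\lfloor L/3\rfloor$, and take $h$ from (a) with length $L'$. For $2L'\le t<3L'$, the polynomial $\varphi=z^{t-2L'}h^2$ has degree less than $L$ and is congruent to $z^t$ modulo $\chi$. Thus $f(t)=\sum_j\varphi_jf(j)$, and Parseval's identity gives

$$
\|f(t)\|\le L[f]_L\,\frac1{2\pi}\int_0^{2\pi}|\varphi(e^{\mathrm i\omega})|\,d\omega=L[f]_L\|h\|_2^2\le c[f]_L .
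$$

For $t\ge3L'$, put $S_t=\sum_{j=2L'}^{t-1}\|f(j)\|$. The identity $z^{L'}f=hf$ gives $\|f(t)\|\le cS_t/L'$, so $S_{t+1}\le(1+c/L')S_t$. This proves the claim for $t\ge2L'$. The same propagation, applied to the reversed sequence, covers $t<2L'$. ∎

**Definition 2.** A *fit* of a record $Y(0),\dots,Y(L-1)$ is an $\hat f\in\mathcal F_n$ with

$$
[Y-\hat f]_L\le\inf_{f\in\mathcal F_n}[Y-f]_L+1/L .
$$

We take the first such element of a fixed countable subset of $\mathcal F_n$ that is dense for pointwise convergence. Each element is listed with an undamped annihilating polynomial.

If $Y=f+v$ with $f\in\mathcal F_n$ and $L\ge6n$, Lemma 1(b) gives

$$
\|\hat f(t)-f(t)\|\le e^{c(1+|t|/L)}\big(2[v]_L+1/L\big).\tag{1}
$$

The bound does not depend on the size of $f$ or on the separation of its frequencies.

## III. Problem Formulation

Consider the plant

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+v_t,\tag{2}
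$$

with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^q$. The triple $(A,B,C)$ is minimal, and its order is at most a known integer $n$. The triple and $x_0$ are unknown. The parameter to be learned is

$$
p\triangleq(CB,\,CAB,\,\dots,\,CA^{2n-1}B),
$$

which determines the plant up to a change of coordinates. Let $p^\circ$ be the same quantity for the subsystem belonging to the eigenvalues of modulus one. Let $s$ be the size of the largest Jordan block of that subsystem. If the subsystem is empty, set $p^\circ=0$ and $s=1$.

An *adaptive design* produces $u_t$ and estimates $\hat p_t,\hat x_t$ as measurable functions of $y_0,\dots,y_t$ and an independent random seed. The objective is

$$
\sum_{t\ge0}\|u_t\|^2<\infty,\qquad x_t\to0,\qquad \hat p_t\to p.\tag{3}
$$

Under (3), even $\hat x_t=0$ is a convergent state estimate. We therefore design only $u_t$ and $\hat p_t$, while the lower bounds allow any $\hat x_t$.

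**Assumption 1.** As $T\to\infty$, $\ \sup_\omega\big\|\sum_{t<T}v_te^{-\mathrm i\omega t}\big\|=O(\sqrt T\log T)$.

The implied constant need not be known. Square-summable sequences satisfy the assumption by the Cauchy–Schwarz inequality.

White Gaussian noise and bounded martingale differences satisfy it almost surely. To see this, apply the Gaussian or Azuma tail bound on a grid of $T^2$ frequencies, and then the Borel–Cantelli lemma. Moving off the grid adds at most $2\pi T^{-1}\sum_{t<T}\|v_t\|=O(1)$.

## IV. The Adaptive Design

The design parameters are an energy budget $\epsilon>0$ and a learning exponent $b\in[0,1/2)$.

### A. Epochs and Slots

Let $d=mn$ and $P=d+2+2m$. Time is divided into consecutive epochs $k=k_0,k_0+1,\dots$. Epoch $k$ consists of $P$ slots of length $2L$, where

$$
\begin{gathered}
L=k!,\qquad \delta=2^{-k/2},\qquad \kappa=e^{-k\sqrt{\log k}},\qquad \mu=L^{-1/2}\kappa^{-2},\\
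K=\lceil L^b/\kappa\rceil,\qquad J=\lfloor L/(2nK)\rfloor .
\end{gathered}\tag{4}
$$

We attach the subscript $k$ only when needed. For each fixed $c$, these choices give

$$
e^{ck}\kappa\to0,\qquad e^{ck}=L^{o(1)},\qquad \kappa^{-1}=L^{o(1)}.\tag{5}
$$

Choose $k_0$ so that $P2^{1-k_0}\le\epsilon$, and so that $\mu\le\delta$, $K\ge6mn$ and $J\ge\sqrt L\ge2$ for all $k\ge k_0$. The input is zero wherever it is not specified below.

### B. Shaped Probes

A *move* $U\in\mathbb R^d$ *completed at time* $\tau$ adds its $n$ blocks to $u_{\tau-n},\dots,u_{\tau-1}$. It therefore adds $RU$ to $x_\tau$, where $R=[A^{n-1}B\ \cdots\ B]$.

The design carries a symmetric matrix $Q=Q_k\ge I$ between epochs, starting from $Q_{k_0}=I$. Write slot $i$ as $[\tau_i-L,\tau_i+L)$. Slot $0$ has no input. In slot $i=1,\dots,d$, the move $\mu Q^{-1/2}e_i$ is completed at $\tau_i$.

For $0\le i\le d$, let $\hat f_i$ be the fit of the record $(y_{\tau_i+t})_{0\le t<L}$. Define a $q\times d$ matrix sequence $\hat H$ by

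$$
\mu\hat HQ^{-1/2}e_i=\hat f_i-z^{2L}\hat f_{i-1},\qquad i=1,\dots,d.\tag{6}
$$

The matrix for the next epoch is

$$
Q_{k+1}=I+\hat G+\kappa^2Q_k,\qquad \hat G=\frac1L\sum_{t=0}^{L-1}\hat H(t)^\intercal\hat H(t).\tag{7}
$$

Directions that produce a large response are thus probed more gently next time.

### C. Control Law

In slot $d+1$, moves $U_j$, $0\le j\le L-n$, are completed at times $\tau_{d+1}-j$. Overlapping moves add. They are the least-norm minimizer of the convex cost

$$
\mathcal J(U)=\Big\langle z^{2L}\hat f_d+\sum_jz^j\hat HU_j\Big\rangle_L+\kappa\sum_j\|U_j\|_Q
\quad\text{subject to}\quad\|U_j\|\le\frac{\delta}{n\sqrt L}.\tag{8}
$$

The first term predicts the remaining motion, and the second accounts for the error in $\hat H$.

### D. Periodic Experiments

In each epoch, draw an independent phase $\vartheta$ uniformly from $[\pi/4,3\pi/4]$. Define weights $w_\ell$ by

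$$
W(z)=\sum_{\ell=1}^Dw_\ell z^\ell=z\Big(\frac{1+z+\dots+z^{J-1}}J\Big)^{2n},\qquad D=2n(J-1)+1,
$$

and set $w_\ell=0$ for other $\ell$. Then $0\le w_\ell\le1/J$ and $\sum w_\ell=1$. Since $|W(e^{2\mathrm i\vartheta})|\le(\sqrt2/J)^{2n}\le1/2$,

$$
\gamma\triangleq\sum_\ell w_\ell\cos^2(\ell\vartheta)\ge1/4 .
$$

Let $h\ne0$ be a real polynomial of degree less than $K$. The *experiment with kernel* $h$ uses one slot for each input channel $i$. The slot starts with periods $\ell=0,\dots,D$ of length $2K$, written $[t_\ell-K,t_\ell+K)$. The input is

$$
u_{t_\ell-1-j}=\alpha\,w_\ell\cos(\ell\vartheta)\,h_je_i,\quad 0\le j<K,\qquad \alpha=\delta\sqrt J/\|h\|_2 .\tag{9}
$$

Let $\hat f^+$ and $\hat f^-$ be the fits of the two records

$$
\sum_{\ell=1}^D\cos(\ell\vartheta)\,y_{t_\ell+t},\qquad \sum_{\ell=1}^D\cos(\ell\vartheta)\,y_{t_{\ell-1}+t},\qquad0\le t<K.\tag{10}
$$

The experiment returns the matrix sequence $\hat g_h$ whose $i$th column is $(\hat f^+-z^{2K}\hat f^-)/(\alpha\gamma)$.

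### E. Parameter Estimation Law

The last $2m$ slots hold two experiments. The first has kernel $1$ and returns $\hat g_1$. The product $\chi$ of the annihilating polynomials of its $2m$ fits is undamped of degree $2mn$, and $\chi\hat g_1=0$.

The second uses the kernel $h$ of Lemma 1(a) for this $\chi$ and length $K$. This kernel is nonzero because $\chi$ does not divide $z^K$. It concentrates the input near the resonances found by the first experiment. Set

$$
E=1-z^{-K}h,\qquad \hat g=(1+E)z^{-K}\hat g_h .\tag{11}
$$

**Algorithm 1.** Start with $\hat p=0$. In each epoch:

1. Apply the probes and compute $\hat H$ from (6).
2. Apply the moves given by (8).
3. Run the two experiments and compute $\hat g$ from (11).
4. Update $Q$ by (7), and output $\hat p_t=(\hat g(0),\dots,\hat g(2n-1))$ throughout the next epoch.

Whatever the measurements are, each slot uses energy at most $\delta^2$. For the probes this follows from $Q\ge I$ and $\mu\le\delta$. For (8) it follows from the constraint, and for (9) from $\sum w_\ell^2\le1/J$. Hence

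$$
\sum_{t\ge0}\|u_t\|^2\le\epsilon,\qquad\text{and}\qquad \|u_t\|\le\max\{\mu,J^{-1/2}\}\ \text{ in epoch }k.\tag{12}
$$

## V. Convergence Analysis

### A. Attainable Rates

Suppose that the spectrum of $A$ lies in the closed unit disc and that Assumption 1 holds. Split the plant into its unit-circle and Schur-stable subsystems, both of which are minimal.

By (12), the output of the stable subsystem is square summable. We absorb it into $v$, which preserves Assumption 1. In Lemmas 2–5 and Steps 1–4 below, $A,B,C,R,x$ refer to the unit-circle subsystem. If it is empty, its responses are read as zero. Put

$$
H(t)=CA^tR,\qquad g(t)=CA^tB,\qquad t\in\mathbb Z.
$$

We write $X\lesssim Y$ if $X\le e^{ck}Y$ for all large $k$. The constant and the threshold may depend on the plant and the trajectory. They are uniform in the vectors and time indices that appear. By Assumption 1, every Fourier sum of $v$ over an interval in epoch $k$ is $\lesssim\sqrt L$.

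Define the norm $|x|_L\triangleq\langle t\mapsto CA^tx\rangle_L$. For any lengths $L,L'\ge3n$, observability, the Jordan form and Lemma 1(b) give

$$
\begin{gathered}
c^{-1}\|x\|\le|x|_L\le cL^{s-1}\|x\|,\\
|A^tx|_L\le e^{c(1+|t|/L)}|x|_L,\qquad |x|_{L'}\le e^{c(1+L'/L)}|x|_L .
\end{gathered}\tag{13}
$$

These bounds extend to complex vectors by taking real and imaginary parts.

The first lemma shows that $Q$ learns the size of the response to each move.

**Lemma 2.** For large $k$, all $U\in\mathbb R^d$ and $0\le t\le2L$,

$$
\|(\hat H(t)-H(t))U\|\le\kappa\|U\|_Q .\tag{14}
$$

Moreover,

$$
|RU|_L\lesssim\|U\|_Q\lesssim\|U\|+|RU|_L .\tag{15}
$$

*Proof.* By (1), $\|\hat f_i(t)-CA^tx_{\tau_i}\|\lesssim L^{-1/2}$ for $0\le t\le4L$. Also,

$$
x_{\tau_i}=A^{2L}x_{\tau_{i-1}}+\mu RQ^{-1/2}e_i .
$$

Thus (6) gives $\|(\hat H(t)-H(t))Q^{-1/2}\|\lesssim L^{-1/2}/\mu=\kappa^2$, and (14) follows from (5).

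Define the symmetric matrix $G_k$ by $U^\intercal G_kU=|RU|_L^2$. By (14), $G_k\le2\hat G+2\kappa^2Q_k$ and $\hat G\le2G_k+2\kappa^2Q_k$. Hence

$$
\tfrac12G_k\le Q_{k+1}\le I+2G_k+3\kappa^2Q_k .
$$

By (13), $e^{-ck}G_k\le G_{k+1}\le e^{ck}G_k$. This proves the first inequality in (15).

Let $\theta_k$ be the least number with $Q_k\le\theta_k(I+G_k)$. For large $k$,

$$
\theta_{k+1}\le e^{ck}(2+3\kappa^2\theta_k)\le2e^{ck}+\theta_k/2 .
$$

Therefore $\theta_k\lesssim1$, which is the second inequality. ∎

The next lemma supplies a comparison point for (8).

**Lemma 3.** For large $L$ there is a linear map $x\mapsto(U_0,\dots,U_{L-n})$ with $\sum_jA^jRU_j=x$ such that, with $c$ independent of $L$:

(i) $\sum_j(\|U_j\|+|RU_j|_L)\le c|x|_L$;

(ii) if $x=A^t\xi$ with $0\le t\le4PL$, then $\max_j\|U_j\|\le c\|\xi\|/L$.

*Proof.* We construct complex moves for each Jordan block, add them, and take real parts.

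On a block of size $s'$, write $A=\lambda e^N$, where $N$ is nilpotent with cyclic vector $\beta$. By controllability, $\beta=RV$ for some $V$. Write the component of $x$ in this block as $\sum_{i<s'}a_iN^i\beta$, and put $M=\max_i|a_i|L^{-i}$.

For a polynomial $\pi$ of degree less than $s'$, take $U_j=L^{-1}\lambda^{-j}\pi(j/L)V$. Then

$$
\sum_jA^jRU_j=\sum_{i<s'}\frac{L^i}{i!}\Big(\frac1L\sum_{j=0}^{L-n}(j/L)^i\pi(j/L)\Big)N^i\beta .
$$

The matrix mapping the coefficients of $\pi$ to the bracketed moments tends to the invertible Hilbert matrix. For large $L$, a unique $\pi$ therefore produces the required component, and $\max_{[0,1]}|\pi|\le cM$.

If $x=A^t\xi$ with $0\le t\le4PL$, then $|a_i|\le cL^i\|\xi\|$. This proves (ii).

For (i), the coefficient of $N^{s'-1}\beta$ in $\lambda^{-t}A^tx$ is

$$
\sum_{i<s'}a_i\frac{t^{s'-1-i}}{(s'-1-i)!}.
$$

By (13), this is at most $c|x|_L$ in modulus for $t=0,\dots,L$. View it as a polynomial in $t/L$ and interpolate at $s'$ nearly equally spaced points. This gives $L^{s'-1}M\le c|x|_L$. Since $\|V\|+|\beta|_L\le cL^{s'-1}$, (i) follows. ∎

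We now bound the error of an experiment and the motion it causes.

**Lemma 4.** Uniformly in the kernel $h$ and in $|t|\le2K$,

$$
\|\hat g_h(t)-(hg)(t)\|\lesssim\|h\|_2K^{-1/2}.
$$

*Proof.* In the slot of channel $i$,

$$
x_{t_\ell}=A^{2K}x_{t_{\ell-1}}+\alpha w_\ell\cos(\ell\vartheta)\,h(A)Be_i .\tag{16}
$$

The input vanishes on $[t_\ell,t_\ell+K)$. The noise-free parts $f^\pm$ of (10) are therefore free responses, and they belong to $\mathcal F_n$. Multiplying (16) by $\cos(\ell\vartheta)$ and summing gives

$$
f^+-z^{2K}f^-=\alpha\gamma\,(hg)e_i ,
$$

whatever the state at the start of the slot.

Fix $\omega$. The Fourier sum of the noise in either record is the average of two weighted sums of $v$ over an interval. With time indexed by $j=2K\ell+t$, $0\le t<2K$, the weights are

$$
e^{\pm\mathrm i\ell\vartheta}e^{-\mathrm i\omega t}\mathbf 1_{\{t<K\}} .
$$

After multiplication by $e^{\mp\mathrm ij\vartheta/(2K)}$, the weights are $2K$-periodic. On one period they form a truncated exponential. Their discrete Fourier coefficients are samples of a normalized Dirichlet kernel, with absolute sum $O(\log K)$ uniformly in $\omega$ and $\vartheta$.

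Each weighted sum is thus a combination of Fourier sums of $v$ with total weight $O(\log K)$. The noise in (10) therefore satisfies $[\,\cdot\,]_K\lesssim\sqrt L/K$. By (1), the error is $\lesssim\sqrt L/(K\alpha\gamma)\lesssim\|h\|_2K^{-1/2}$. ∎

**Lemma 5.** The following holds on an event of probability one that depends only on $A$ and the phases. Let $x'$ be the response from rest to the input (9) of one slot. Then, uniformly in $h$, $\|x'_t\|\lesssim L^{-1/2}K^s$ throughout the epoch, and $|x'_t|_L\lesssim L^{-1/2}$ from time $t_D$ to the end of the epoch.

*Proof.* Put $Z=e^{-\mathrm i\vartheta}A^{2K}$. The probability that an eigenvalue of $Z$ lies within $k^{-2}$ of $1$ is $O(k^{-2})$. By the Borel–Cantelli lemma, almost surely $|\det(I-Z)|\ge k^{-2n}$ for all large $k$.

By (13), $Z$ has bounded operator norm with respect to both $|\cdot|_K$ and $|\cdot|_L$. By the Cayley–Hamilton theorem, $\det(I-Z)(I-Z)^{-1}$ is a polynomial in $Z$ of bounded degree with bounded coefficients. Hence $(I-Z)^{-1}$ and $M\triangleq-Z(I-Z)^{-1}$ have operator norm $\lesssim1$ in both norms.

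Let $\beta=h(A)Be_i$ and $S_\ell[w]=\sum_{j\le\ell}w_jZ^{\ell-j}$. Continue the grid $t_\ell$ up to $\ell=2nJ+1$. By (16),

$$
x'_{t_\ell}=\alpha\operatorname{Re}\big(e^{\mathrm i\ell\vartheta}S_\ell[w]\beta\big).
$$

With $(\Delta w)_j=w_j-w_{j-1}$, we have $(I-Z)S_\ell[w]=w_\ell I-ZS_\ell[\Delta w]$. Iterating gives

$$
S_\ell[w]=(I-Z)^{-1}\sum_{r=0}^{2n-1}(\Delta^rw)_\ell M^r+M^{2n}S_\ell[\Delta^{2n}w].\tag{17}
$$

We use the bounds

$$
|(\Delta^rw)_\ell|\le 2^r/J,\qquad\|\Delta^{2n}w\|_1=(2/J)^{2n},\qquad\alpha\|h\|_1\le\sqrt{JK}\le\sqrt L .
$$

Also, (13) gives $|\beta|_K\le c\|h\|_1K^{s-1}$ and $|\beta|_L\le c\|h\|_1L^{n-1}$.

In the norm $|\cdot|_K$, the first term of (17) contributes

$$
\lesssim\sqrt{JK}\,J^{-1}K^{s-1}\lesssim L^{-1/2}K^s
$$

to $x'_{t_\ell}$. Since $2K\ell\le4L$ and $J\ge\sqrt L$, the second term contributes, in the norm $|\cdot|_L$,

$$
\lesssim\sqrt L\,J^{-2n}L^{n-1}\le L^{-1/2}.
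$$

Between grid times, (13) controls the free motion of both contributions. The input of the current period adds at most $c\alpha J^{-1}\|h\|_1K^{s-1}\lesssim L^{-1/2}K^s$ to $\|x'_t\|$. This proves the first claim up to time $t_D$.

At $\ell=2nJ+1$, the first term of (17) vanishes. Since $x'$ moves freely from $t_D$ on, (13) gives the second claim and the remainder of the first. ∎

**Theorem 1.** Fix $n,m,q$, $\epsilon>0$ and $b\in[0,1/2)$. Algorithm 1 always satisfies $\sum_t\|u_t\|^2\le\epsilon$.

Let (2) be any minimal plant of order at most $n$ with spectrum in the closed unit disc. With probability one over the phases, for every $x_0$ and every noise sequence satisfying Assumption 1,

$$
\|x_t\|\le t^{-1/2+sb+o(1)},\qquad\|\hat p_t-p^\circ\|=o(t^{-b}).\tag{18}
$$

In particular, for $b=0$ every such plant satisfies $\|x_t\|\le t^{-1/2+o(1)}$ and $\hat p_t\to p^\circ$.

*Proof.* Work on the event of Lemma 5.

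*Step 1: exact cancellation is eventually feasible.* Let $\tau=\tau_{d+1}$, so that $\tau\le4PL$. Without the moves (8), the state at time $\tau$ would be

$$
x^-=A^\tau x_0+\sum_{t<\tau_d}A^{\tau-1-t}Bu_t .
$$

The energy bound for each slot gives

$$
\|x_0\|+\sum_{t<\tau_d}\|u_t\|\le\|x_0\|+d\sqrt n\,\mu+P\sum_{j=k_0}^{k-1}\delta_j\sqrt{2L_j}=o(\delta\sqrt L),
$$

because consecutive values of $\delta_k\sqrt{L_k}$ have ratio $\sqrt{k/2}\to\infty$.

Let $U^0$ be the moves of Lemma 3 for $-x^-$. By linearity and (ii), $\max_j\|U^0_j\|=o(\delta/\sqrt L)$. So $U^0$ is feasible in (8) for large $k$. By (i) and (15),

$$
\sum_j\|U_j^0\|_Q\lesssim|x^-|_L .
$$

*Step 2: contraction.* For any moves $U$, put $x(U)=x^-+\sum_jA^jRU_j$. By (1) and (14), the first term of $\mathcal J(U)$ differs from $|x(U)|_L$ by at most $\rho+\kappa\sum_j\|U_j\|_Q$, where $\rho\lesssim L^{-1/2}$ does not depend on $U$. Since $x(U^0)=0$, the minimizer $U^*$ satisfies

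$$
|x_\tau|_L\le\mathcal J(U^*)+\rho\le\mathcal J(U^0)+\rho\lesssim L^{-1/2}+\kappa|x^-|_L .\tag{19}
$$

Let $X_k$ be the $|\cdot|_{L_k}$ norm of the state at the start of epoch $k$. Each probe has $Q$-norm $\mu$, so (13) and (15) give $|x^-|_L\lesssim X_k+\mu$.

The state at the end of the epoch is the free motion from $x_\tau$ plus the $2m$ responses of Lemma 5. Using (13), (19) and $L^{-1/2}=\kappa^2\mu$, we obtain

$$
X_{k+1}\lesssim\kappa(X_k+\mu_k).
$$

Since $\mu_k\le\sqrt{k+1}\,\mu_{k+1}$, (5) gives

$$
X_{k+1}/\mu_{k+1}\le\tfrac12(X_k/\mu_k+1)
$$

for large $k$. Hence $X_k=O(\mu_k)$.

*Step 3: the state within an epoch.* Now (19) yields $\mathcal J(U^*)\lesssim\kappa\mu$, so $\sum_j\|U_j^*\|_Q\lesssim\mu$. By (13) and (15), a completed move $U$ contributes $\lesssim\|U\|_Q$ to the state at any later time in the epoch. An incomplete move contributes at most $c\|U\|\le c\|U\|_Q$. Adding the free motion and the experiments gives

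$$
\|x_t\|\lesssim\mu+L^{-1/2}K^s=L^{-1/2+sb+o(1)} .
$$

In epoch $k>k_0$ we have $L/k\le t\le4PL$. This proves the state bound for the unit-circle subsystem.

*Step 4: the parameter error.* The filter $E$ in (11) has exponents in $[-K,0]$ and satisfies $\|E\|_1\le c$ and $E\hat g_1=0$. Lemma 4 with kernel $1$ gives

$$
\|CA^tE(A)B\|=\big\|\big(E(g-\hat g_1)\big)(t)\big\|\lesssim K^{-1/2},\qquad0\le t<2n .
$$

The block Hankel matrix of these terms is the product of the observability matrix, $E(A)$ and the controllability matrix. By minimality, $\|E(A)\|\lesssim K^{-1/2}$.

The second kernel has $\|h\|_2\le cK^{-1/2}$. By Lemma 4, $\hat g_h$ differs from $hg$ by $\lesssim K^{-1}$ on $|t|\le2K$. Since $(1+E)z^{-K}h=1-E^2$,

$$
\|\hat g(t)-g(t)\|\lesssim K^{-1}+\|E(A)\|^2\lesssim K^{-1}\le\kappa L^{-b},\qquad0\le t<2n .
$$

This estimate is used only until time $4P(k+1)L$. By (5), the parameter error is $o(t^{-b})$.

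*Step 5: the stable subsystem.* By (12), $\|u_t\|\le t^{-1/2+b/2+o(1)}$. A Schur-stable state driven by this input obeys the same bound. Since $b/2\le sb$, (18) holds for the full state. ∎

### B. Unattainable Rates

Now let the $v_t$ be independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$, and fix any adaptive design. The following lemma adapts the superefficiency principle [12] to feedback data.

**Lemma 6.** Consider plants indexed by $\eta\in\mathbb R$ for which $y_t=\bar y_t+\eta\phi_t+v_t$. Here $\bar y_t$ and $\phi_t$ are functions of the past inputs that do not depend on $\eta$. Let $I_T=\sum_{t\le T}\|\phi_t\|^2$, let $\hat\eta_T$ be any estimator using the data up to time $T$, and let $r_T\ge1$ be deterministic. Then, for almost every $\eta$,

$$
\mathbb P_\eta\big(I_T=O(r_T^2)\ \text{ and }\ r_T(\hat\eta_T-\eta)\to0\big)=0 .
$$

*Proof.* Let $\Lambda_\theta$ be the likelihood ratio of $\mathbb P_{\eta+\theta}$ to $\mathbb P_\eta$ for the seed and the data up to time $T$. The Gaussian density gives $\Lambda_\theta^2=\Lambda_{2\theta}\,e^{\theta^2I_T/\sigma^2}$.

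Fix positive integers $\Gamma$ and $N$. Let $\mathcal E\subset\{I_T\le\Gamma r_T^2\}$ be determined by time $T$, and let $|\theta|\le1/r_T$. The Cauchy–Schwarz inequality gives

$$
\mathbb P_{\eta+\theta}(\mathcal E)^2\le e^{\Gamma/\sigma^2}\,\mathbb P_\eta(\mathcal E).
$$

Define

$$
\mathcal E_{\eta,T}=\{I_T\le\Gamma r_T^2,\ \ r_T|\hat\eta_T-\eta|<1/(2N)\}.
$$

For $\eta_j=\eta+j/(Nr_T)$, $0\le j<N$, the events $\mathcal E_{\eta_j,T}$ are disjoint. Hence $\sum_j\mathbb P_{\eta_j}(\mathcal E_{\eta_j,T})^2\le e^{\Gamma/\sigma^2}$. Integrating over $\eta\in[-M-1,M]$ gives

$$
\int_{-M}^M\mathbb P_\eta(\mathcal E_{\eta,T})^2\,d\eta\le\frac{(2M+1)e^{\Gamma/\sigma^2}}N .
$$

The event $\{\sup_TI_T/r_T^2\le\Gamma,\ r_T(\hat\eta_T-\eta)\to0\}$ is contained in $\liminf_T\mathcal E_{\eta,T}$. By Fatou's lemma, its probability obeys the same integral bound. Let $N\to\infty$, and then take the union over integers $\Gamma$ and $M$. ∎

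Parts (a)–(c) of the next theorem are familiar kinds of information limits. Part (d) is the bound that matches Theorem 1.

**Theorem 2.** Let the noise be white Gaussian as above, and let $(A,B)$ be controllable. Fix any adaptive design, which may depend on $A$, $B$ and $\sigma$. For Lebesgue-almost every $(C,x_0)$:

(a) If $A$ has an eigenvalue outside the unit circle, then $\mathbb P(\hat x_t-x_t\to0)=0$.

(b) If $A$ has an eigenvalue on the unit circle, then $\mathbb P(\sqrt t\,(\hat x_t-x_t)\to0)=0$.

(c) If $A$ has an eigenvalue inside the unit circle, then $\mathbb P(u\in\ell^2,\ \hat p_t\to p)=0$.

(d) If $A$ has a Jordan block of size $s$ on the unit circle, and $a\in[0,1/2)$ and $b=(1/2-a)/s$ are fixed in advance, then

$$
\mathbb P\big(u\in\ell^2,\ \ x_t=O(t^{-a}),\ \ \hat p_t-p=o(t^{-b})\big)=0 .
$$

*Proof.* We apply Lemma 6 along every line in a fixed direction of the $(C,x_0)$ space. Fubini's theorem then gives each claim. Let $\lambda$ be the eigenvalue in question.

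(a), (b). Let $\xi\ne0$ be the real part of an eigenvector for $\lambda$. Then $\|A^t\xi\|$ lies between positive multiples of $|\lambda|^t$. Replace $x_0$ by $x_0+\eta\xi$. The state becomes $\bar x_t+\eta A^t\xi$, where $\bar x_t$ is a known function of the inputs, and $\phi_t=CA^t\xi$.

Projecting $\hat x_T-\bar x_T$ onto $A^T\xi$ gives an estimator with

$$
|\hat\eta_T-\eta|\le c|\lambda|^{-T}\|\hat x_T-x_T\| .
$$

Apply Lemma 6 with $r_T=|\lambda|^T$ in (a), and with $r_T=\sqrt{T+1}$ in (b).

(c). Take a row vector $\zeta\ne0$ with $\zeta A=\lambda\zeta$. By controllability $\zeta B\ne0$, and we scale $\zeta$ so that $\operatorname{Re}\zeta B\ne0$. Replace $C$ by $C+\eta e_1\operatorname{Re}\zeta$, so that $\phi_t=e_1\operatorname{Re}\zeta x_t$.

The first Markov parameter is a nonconstant affine function of $\eta$. Hence $\hat p_T$ yields an estimator with $|\hat\eta_T-\eta|\le c\|\hat p_T-p\|$. We also have

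$$
\zeta x_{t+1}=\lambda\zeta x_t+\zeta Bu_t .
$$

If $|\lambda|<1$ and $u\in\ell^2$, then $I_T$ is bounded. Apply Lemma 6 with $r_T=1$.

(d). Use the same family, with $\zeta=\zeta'(A-\lambda I)^{s-1}$ the eigenvector of a left Jordan chain of length $s$. Put

$$
\xi_t=\lambda^{-t}\zeta x_t,\qquad\psi_t=\lambda^{s-1-t}\zeta'x_t .
$$

On the event in (d), the state equation gives

$$
(z-1)\xi\in\ell^2,\qquad f\triangleq\xi-(z-1)^{s-1}\psi\in\ell^2,\qquad\psi_t=O(t^{-a}).
$$

Let $r=r_T=\lceil(T+1)^b\rceil$ and $\Pi=(1+z+\dots+z^{r-1})/r$. Since $\Pi\,(z-1)=(z^r-1)/r$,

$$
\xi=(1-\Pi^{s-1})\xi+\Pi^{s-1}f+r^{1-s}(z^r-1)^{s-1}\psi .
$$

The polynomial $1-\Pi^{s-1}$ equals $z-1$ times a polynomial of $1$-norm at most $sr$. On $[0,T]$, the three terms therefore have $\ell^2$ norms $O(r)$, $O(1)$ and $O(r^{1-s}T^{1/2-a})$.

As $T^{1/2-a}=T^{sb}\le r^s$, we obtain $I_T\le\sum_{t\le T}|\xi_t|^2=O(r_T^2)$. Lemma 6 completes the proof. ∎

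The two theorems together give the main result.

**Corollary 1.** Let the noise be white Gaussian with $\sigma>0$, and let $(A,B)$ belong to a minimal triple of order at most $n$. Call a property *attainable* if Algorithm 1, with a suitable $b$ and any budget $\epsilon$, achieves it almost surely for every $x_0$ and every $C$ with $(A,C)$ observable. Call it *unattainable* if every adaptive design achieves it with probability zero for almost every $(C,x_0)$.

1. Objective (3) is attainable if all eigenvalues of $A$ lie on the unit circle. Otherwise it is unattainable.
2. Suppose they all do, and let $a,b\ge0$. The property
$$
u\in\ell^2,\qquad x_t=O(t^{-a}),\qquad\hat p_t-p=O(t^{-b})
$$
is attainable if $a+sb<1/2$ and unattainable if $a+sb>1/2$.

*Proof.* For a unit-circle spectrum, $p^\circ=p$, so Theorem 1 gives both positive statements. The negative statement in part 1 follows from Theorem 2(c), or from Theorem 2(a) with $\hat x_t=0$.

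Now let $a+sb>1/2$. If $b=0$, use Theorem 2(b) with $\hat x_t=0$. If $b>0$, choose $a'\in[0,1/2)$ with $a'\le a$ and $a'+sb>1/2$. Then $(1/2-a')/s<b$, and Theorem 2(d) applies with $a'$. ∎

*Remark 1.* The rates carry over to controllable plants with unit-circle spectrum in the canonical realization of [2], where $n=qr$. Its unknown blocks $A^{(i)}$ solve

$$
g(t+r)=\sum_{i=1}^rA^{(i)}g(t+r-i),\qquad0\le t<n .
$$

The coefficient matrix has full row rank by minimality. The matrix $B$ then follows from $g(0),\dots,g(r-1)$ by block back-substitution. Solving the same equations by least squares with $\hat p_t$ is Lipschitz near $p$, so the errors in $A$ and $B$ are $o(t^{-b})$.

## VI. Illustrative Examples

The table applies the results to minimal single-input single-output plants under white Gaussian measurement noise. It lists consequences of the proofs; no simulation is reported. Here $0<\omega<\pi$.

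| Denominator | Regulation with finite energy | Objective (3) | Boundary of rates |
|---|---|---|---|
| $z^2-2z\cos\omega+1$ | attainable | attainable | $a+b=1/2$ |
| $(z-1)^2(z^2-2z\cos\omega+1)$ | attainable | attainable | $a+2b=1/2$ |
| $(z^2-2z\cos\omega+1)^3$ | attainable | attainable | $a+3b=1/2$ |
| $(z-1)(z-0.5)$ | attainable | unattainable | not applicable |
| $z-1.1$ | unattainable | unattainable | not applicable |

The single tuning $n=6$, $b=0$ regulates the first four plants at rate $t^{-1/2+o(1)}$. By Theorem 2(b), that exponent cannot be improved even when $A$ and $B$ are known. The same tuning identifies the first three plants completely, and the integrator part of the fourth.

## VII. Conclusion

With exact data, IE allows a plant to be learned with finite effort and then left at rest. Under white Gaussian measurement noise, this remains possible exactly for the minimal plants whose modes are all undamped, in the sense of Corollary 1. A damped mode yields only finite information from a finite-energy input, and an unstable mode cannot be brought to rest. For undamped plants, the largest Jordan block fixes the exchange between settling and learning through $a+sb=1/2$.

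The design establishes attainability and is not tuned for practice. It stores growing records, uses a nonconvex fit, and has no uniform transient bound. The analysis does not cover process noise or arbitrary bounded measurement noise. Whether a recursive observer of fixed dimension can reach the same boundary remains open.

## References

[1] S. B. Roy, S. Bhasin and I. N. Kar, "Combined MRAC for unknown MIMO LTI systems with parameter convergence," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[2] A. Dey, S. Bandyopadhyay and S. Bhasin, "Initial excitation-based adaptive observers for discrete-time LTI systems," arXiv:2511.13117, 2025.

[3] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[4] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353, 2026.

[5] Y. Yang, E. D. Sontag and H. J. Sussmann, "Global stabilization of linear discrete-time systems with bounded feedback," *Systems Control Lett.*, vol. 30, 1997.

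[6] E. Priola and J. Zabczyk, "Null controllability with vanishing energy," *SIAM J. Control Optim.*, vol. 42, 2003.

[7] S. Siriya, J. Zhu, D. Nešić and Y. Pu, "Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints," arXiv:2304.00569, 2023.

[8] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, 1979.

[9] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[10] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[11] R. Pintelon and J. Schoukens, *System Identification: A Frequency Domain Approach*, 2nd ed. Wiley, 2012.

[12] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," *Univ. California Publ. Statist.*, vol. 1, 1953.
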